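# A SHORT PROOF OF THE CONVERGENCE RATE OF THE ORTHOGONAL GREEDY ALGORITHM IN HIGH-DIMENSIONAL SPARSE LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Ing and Lai's uniform convergence rate for the orthogonal greedy algorithm (OGA) in weakly sparse linear models. The algorithm is analyzed on the observed data alone, with no population counterpart, bias-variance decomposition or inverse sample covariance matrix. The proof allows any $O((n/\log p)^{1/2})$ number of iterations and needs only a finite error variance. We also show that one of the two design conditions can be dropped, and deduce the screening and model selection theorems from the same estimates.

## 1. Introduction

Suppose that we observe

$$y_t=\sum_{j=1}^p\beta_jx_{tj}+\varepsilon_t,\qquad t=1,\dots,n, \tag{1.1}$$

where the regressors and errors have mean zero and $p$ may far exceed $n$. OGA adds one regressor at a time, choosing the one most correlated with the current residuals and refitting by least squares. Let $\hat y_m(\cdot)$ be the fit after $m$ steps and $y(\mathbf x)=\boldsymbol\beta^\top\mathbf x$. For an independent copy $\mathbf x$ of the regressor vector, put

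$$\mathrm{CPE}_m=E[\{y(\mathbf x)-\hat y_m(\mathbf x)\}^2\mid y_1,\mathbf x_1,\dots,y_n,\mathbf x_n]. \tag{1.2}$$

The main theorem of Ing and Lai [4, Theorem 3.1] states that, for absolutely summable coefficients, $\mathrm{CPE}_m=O_p(m^{-1}+n^{-1}m\log p)$ uniformly in $m\le K_n=O((n/\log p)^{1/2})$. Their results on variable screening and consistent model selection rest on it.

The proof in [4] compares sample and population residual correlations over all submodels of size less than $K_n$. It then separates two cases, according to whether the selected variables form a weak greedy path for the population problem in the sense of Temlyakov [11], and finally bounds the variance of the least squares fit. Ing [3] extended this approach to dependent data and other sparsity classes, with $K_n$ a sufficiently small multiple of $(n/\log p)^{1/2}$, and Stankewitz [10] builds on those bounds.

A second approach is due to Barron, Cohen, Dahmen and DeVore [1], who apply a deterministic inequality for OGA directly to the noisy responses. Their risk bound concerns bounded responses and a truncated predictor. Sancetta [9] gives the rate above for mixing data without eigenvalue conditions, assuming either bounded regressors and $\log p=O(n^\xi)$ with $\xi<1$, or moment conditions and polynomial growth of $p$. These results do not cover the setting of [4], where the regressors may be unbounded and only $\log p=o(n)$ is assumed.

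Our proof starts from the inequality of [1], which we reprove in Section 2. In Section 3 we combine it with two observations. First, $n^{-1}m\log p=O(m^{-1})$ for $m\le K_n$, so the theorem asserts exactly that $T=(m\,\mathrm{CPE}_m)^{1/2}$ is bounded. Second, the $l_1$-error of the fitted coefficients is at most a constant times $1+T$. These lead to a quadratic inequality in $T$, which proves the theorem. Section 4 derives the screening and selection theorems of [4], and Section 5 compares the proofs. The probability bounds are proved in the Appendix from Markov's inequality. No result from the cited papers is used without proof.

## 2. OGA and a deterministic inequality

### 2.1. *OGA iterations*

Write (1.1) as $\mathbf Y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon$, where $\mathbf X$ has columns $\mathbf X_1,\dots,\mathbf X_p$. On $\mathbb R^n$ we use the inner product $\langle\mathbf a,\mathbf b\rangle_n=n^{-1}\mathbf a^\top\mathbf b$ and its norm $\|\cdot\|_n$. On $\mathbb R^p$, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the $l_1$-norm, and $\mathbf e_j$ is the $j$th coordinate vector.

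Start with $\hat J_0=\emptyset$, $\hat{\boldsymbol\beta}_0=\mathbf 0$ and $\mathbf r_0=\mathbf Y$. Form $\hat J_{k+1}$ by adding to $\hat J_k$ an index $j\notin\hat J_k$ that maximizes $|\langle\mathbf r_k,\mathbf X_j\rangle_n|/\|\mathbf X_j\|_n$, with $0/0=0$. Let $\hat{\boldsymbol\beta}_{k+1}\in\mathbb R^p$ be a least squares coefficient vector supported on $\hat J_{k+1}$, and let $\mathbf r_{k+1}=\mathbf Y-\mathbf X\hat{\boldsymbol\beta}_{k+1}$. Thus $\hat y_k(\mathbf x)=\hat{\boldsymbol\beta}_k^\top\mathbf x$, and $\mathbf r_k$ is orthogonal to $\mathbf X_j$ for $j\in\hat J_k$. Put

$$\mathbf v_k=\hat{\boldsymbol\beta}_k-\boldsymbol\beta,\qquad R_k=\|\mathbf r_k\|_n^2=\|\boldsymbol\varepsilon-\mathbf X\mathbf v_k\|_n^2 .$$

### 2.2. *A basic inequality*

The next lemma and its proof come from [1, Theorem 2.3]. We arrange the conclusion like the basic inequality used for the Lasso in, for example, [2].

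**Lemma 2.1.** *Let $\hat B=\sum_j|\beta_j|\,\|\mathbf X_j\|_n$. For $1\le m\le p$,*

$$\|\mathbf X\mathbf v_m\|_n^2\le 2\langle\boldsymbol\varepsilon,\mathbf X\mathbf v_m\rangle_n+4\hat B^2/m. \tag{2.1}$$

**Proof.** With $\Delta_k=R_k-\|\boldsymbol\varepsilon\|_n^2$, the claim is $\Delta_m\le4\hat B^2/m$. Let $\mu_k=\max_j|\langle\mathbf r_k,\mathbf X_j\rangle_n|/\|\mathbf X_j\|_n$. Refitting does at least as well as regressing $\mathbf r_k$ on the new column, so $\mu_k^2\le\Delta_k-\Delta_{k+1}$. Also

$$R_k=\langle\mathbf r_k,\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon\rangle_n\le\hat B\mu_k+(R_k+\|\boldsymbol\varepsilon\|_n^2)/2,$$

so $\Delta_k\le2\hat B\mu_k$. We may suppose $\Delta_m>0$. Then, for $k<m$,

$$0<\Delta_k\Delta_{k+1}\le\Delta_k^2\le4\hat B^2(\Delta_k-\Delta_{k+1}).$$

Hence $\Delta_{k+1}^{-1}-\Delta_k^{-1}\ge(4\hat B^2)^{-1}$, and summing over $k<m$ proves the claim. □

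## 3. Prediction error under weak sparsity

We adopt the setting of [4, Section 3]. The pairs $(\mathbf x_t,\varepsilon_t)$ are i.i.d. copies of $(\mathbf x,\varepsilon)$, where $\mathbf x$ and $\varepsilon$ are independent with mean zero. The dimension $p=p_n\to\infty$, the vector $\boldsymbol\beta$ and the law of $\mathbf x$ may depend on $n$, while the law of $\varepsilon$ is fixed. With $\sigma_j^2=Ex_j^2$ and $z_j=x_j/\sigma_j$, the conditions are:

- **(C1)** $\log p=o(n)$.
- **(C2)** $Ee^{s\varepsilon}<\infty$ for all $s$ in a neighborhood of $0$.
- **(C3)** $\limsup_n\max_jE\exp(az_j^2)<\infty$ for some $a>0$.
- **(C4)** $B:=\sup_n\sum_j|\beta_j\sigma_j|<\infty$.

Let $K_n\le p$ be the number of iterations and $\boldsymbol\Gamma=E\mathbf z\mathbf z^\top$. For an index set $J$, let $\boldsymbol\Gamma(J)$ be the corresponding principal submatrix and $\mathbf g_i(J)=(Ez_iz_j)_{j\in J}$. The design conditions are that, for some $0<\lambda\le1\le M$ and all large $n$,

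$$\min_{1\le\sharp(J)\le K_n}\lambda_{\min}(\boldsymbol\Gamma(J))\ge\lambda, \tag{3.1}$$

$$\max_{1\le\sharp(J)\le K_n,\ i\notin J}\|\boldsymbol\Gamma^{-1}(J)\mathbf g_i(J)\|_1\le M. \tag{3.2}$$

Rescaling a regressor changes neither the selected sets nor the predictions, so in all proofs we take $\sigma_j=1$. Write

$$\delta=(n^{-1}\log p)^{1/2},\qquad\|\mathbf v\|_\Gamma^2=\mathbf v^\top\boldsymbol\Gamma\mathbf v,\qquad\hat{\boldsymbol\Gamma}=n^{-1}\mathbf X^\top\mathbf X .$$

Then $\delta\to0$ and $\mathrm{CPE}_m=\|\mathbf v_m\|_\Gamma^2$. Throughout, $n$ is large, and $C$ denotes a nonrandom constant that may change between occurrences but depends on neither $n$ nor the iteration number.

### 3.1. *The uniform rate*

**Theorem 3.1.** *Let (C1)–(C4), (3.1) and (3.2) hold, with $K_n\to\infty$ and $K_n=O((n/\log p)^{1/2})$. There is a constant $C_0$ such that*

$$P\Big(\max_{1\le m\le K_n}m\,\mathrm{CPE}_m\le C_0\Big)\to1. \tag{3.3}$$

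*In particular,*

$$\max_{1\le m\le K_n}\frac{\mathrm{CPE}_m}{m^{-1}+n^{-1}m\log p}=O_p(1).$$

Randomness enters through two bounds, neither of which involves the algorithm or the design conditions. The Appendix shows that, with probability tending to $1$,

$$\max_j|\langle\boldsymbol\varepsilon,\mathbf X_j\rangle_n|\le C\delta, \tag{3.4}$$

$$\big|\,\|\mathbf X\mathbf v\|_n^2-\|\mathbf v\|_\Gamma^2\big|\le\tfrac12\|\mathbf v\|_\Gamma^2+C\delta^{8/7}\|\mathbf v\|_1^2\quad\text{for all }\mathbf v\in\mathbb R^p. \tag{3.5}$$

All that matters about the exponent $8/7$ is that it exceeds $1$.

**Proof of Theorem 3.1.** Work on the event where (3.4) and (3.5) hold. Fix $m\le K_n$, and put $J=\hat J_m$ and $T=m^{1/2}\|\mathbf v_m\|_\Gamma$.

For $\mathbf b\in\mathbb R^p$, let $\Pi_J\mathbf b$ be the coefficient vector, supported on $J$, of the $L_2$-projection of $\mathbf b^\top\mathbf x$ on the span of $\{x_j:j\in J\}$. The map $\Pi_J$ is linear and does not increase $\|\cdot\|_\Gamma$. By (3.2), $\|\Pi_J\mathbf e_i\|_1\le M$ for every $i$. Since $\Pi_J\hat{\boldsymbol\beta}_m=\hat{\boldsymbol\beta}_m$, we have $\mathbf v_m=\Pi_J\mathbf v_m+(\Pi_J\boldsymbol\beta-\boldsymbol\beta)$. The first summand has at most $m$ nonzero entries, so the Cauchy–Schwarz inequality and (3.1) give

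$$\|\mathbf v_m\|_1\le(m/\lambda)^{1/2}\|\mathbf v_m\|_\Gamma+(M+1)B\le C(1+T). \tag{3.6}$$

Taking $\mathbf v=\mathbf e_j$ in (3.5) shows that $\|\mathbf X_j\|_n^2\le2$, whence $\hat B^2\le2B^2$. Now apply (3.5), then (2.1) with (3.4), and then (3.6) with $m\delta\le C$:

$$\begin{aligned}
T^2/2&\le m\|\mathbf X\mathbf v_m\|_n^2+Cm\delta^{8/7}\|\mathbf v_m\|_1^2\\
&\le8B^2+Cm\delta\|\mathbf v_m\|_1+Cm\delta^{8/7}\|\mathbf v_m\|_1^2\\
&\le C(1+T)+C\delta^{1/7}T^2 .
\end{aligned}$$

For large $n$ the last term is at most $T^2/4$. Thus $T^2\le C(1+T)$, and $T$ is bounded by a constant independent of $m$ and $n$. □

### 3.2. *Weakening the assumptions*

The following extension is not used elsewhere in the paper.

**Theorem 3.2.** *Theorem 3.1 remains true if (3.2) is omitted and (C2) is replaced by $E\varepsilon^2<\infty$.*

**Proof.** The Appendix uses (C2) only through $E\varepsilon^2<\infty$, and (3.2) was used only to obtain $\|\mathbf v_m\|_1\le C(1+T)$. We derive this bound from (3.1).

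First we extend (3.1) to slightly larger sets. Write $K=K_n$, and let $\mathbf c$ have $L$ nonzero entries, where $K<L\le K+\lceil\lambda K/2\rceil$. Apply (3.1) to the restriction of $\mathbf c$ to each $K$-element subset of its support, and average. Since $\boldsymbol\Gamma$ has unit diagonal,

$$\lambda\frac KL\|\mathbf c\|^2\le\frac KL\|\mathbf c\|^2+\frac{K(K-1)}{L(L-1)}\big(\|\mathbf c\|_\Gamma^2-\|\mathbf c\|^2\big).$$

As $(L-1)/(K-1)\le1+\lambda/2+o(1)$, it follows that $\|\mathbf c\|_\Gamma^2\ge\lambda\|\mathbf c\|^2/2$ for large $n$. By (3.1), the same bound holds when $L\le K$.

Next let $s=\lceil\lambda m/2\rceil\le m$. There is a vector $\mathbf b$ with at most $s$ nonzero entries such that $\|\mathbf b\|_1\le B$ and $\|\mathbf b-\boldsymbol\beta\|_\Gamma^2\le B^2/s$. This is trivial for $\boldsymbol\beta=\mathbf 0$, and otherwise follows by taking expectations over $\mathbf x$ in (A.3) with $\mathbf v=\boldsymbol\beta/\|\boldsymbol\beta\|_1$. Applying the preceding bound to $\mathbf c=\hat{\boldsymbol\beta}_m-\mathbf b$ gives

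$$\|\mathbf v_m\|_1\le2B+(2m)^{1/2}\|\mathbf c\|\le2B+2(m/\lambda)^{1/2}\big(\|\mathbf v_m\|_\Gamma+Bs^{-1/2}\big)\le C(1+T).\qquad\square$$

## 4. Screening and model selection under strong sparsity

We now recover Theorems 4.1 and 4.2 of [4]. Let $N_n=\{j:\beta_j\ne0\}$. The strong sparsity condition is:

- **(C5)** For some $0\le\gamma<1$ with $n^\gamma=o((n/\log p)^{1/2})$ and some $\kappa>0$, we have $\beta_j^2\sigma_j^2\ge\kappa n^{-\gamma}$ for all $j\in N_n$ and all large $n$.

**Theorem 4.1.** *In addition to the assumptions of Theorem 3.1, suppose that (C5) holds and $K_n/n^\gamma\to\infty$. Then $P(N_n\subseteq\hat J_{m_n})\to1$ for some $m_n=O(n^\gamma)$. In particular, $P(N_n\subseteq\hat J_{K_n})\to1$.*

**Proof.** Let $m=m_n$ be the least integer exceeding $C_0n^\gamma/(\lambda\kappa)$. By (C4) and (C5), $\sharp(N_n)=O(n^{\gamma/2})$, so $m+\sharp(N_n)\le K_n$ for large $n$ and (3.1) applies to $\mathbf v_m$. If some $j\in N_n$ is missing from $\hat J_m$, then

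$$\mathrm{CPE}_m\ge\lambda\|\mathbf v_m\|^2\ge\lambda\beta_j^2>C_0/m.$$

By (3.3), this has probability tending to $0$. □

The high-dimensional information criterion of [4], evaluated along the OGA path, is

$$\mathrm{HDIC}(\hat J_k)=nR_k(1+kw_n\delta^2).$$

Let $\hat k_n$ minimize it over $1\le k\le K_n$. Let $\tilde k_n$ be the first $k$ in this range with $N_n\subseteq\hat J_k$, or $K_n$ if there is none. As is implicit in [4], we take $\sigma^2=E\varepsilon^2>0$.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, if $w_n\to\infty$ and $w_n\log p=o(n^{1-2\gamma})$, then $P(\hat k_n=\tilde k_n)\to1$.*

**Proof.** The Appendix also shows that, with probability tending to $1$,

$$\max_{i,j}|\hat\Gamma_{ij}-\Gamma_{ij}|\le C\delta. \tag{4.1}$$

We may therefore assume (3.4), (3.5), (4.1), $N_n\subseteq\hat J_{m_n}$ and $|\,\|\boldsymbol\varepsilon\|_n^2-\sigma^2|\le\sigma^2/4$. Write $q=\tilde k_n$, $\pi=w_n\delta^2$ and $H_k=R_k(1+k\pi)$. Then $q\pi\le m_n\pi=o(n^{-\gamma})$. We show that $H_k>H_q$ for every $k\ne q$.

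Since $K_n\delta^{8/7}\to0$, (3.1) and (3.5) give $\|\mathbf X\mathbf c\|_n^2\ge\lambda\|\mathbf c\|^2/4$ whenever $\mathbf c$ has at most $K_n$ nonzero entries. In particular,

$$R_k-R_l=\|\mathbf X(\hat{\boldsymbol\beta}_l-\hat{\boldsymbol\beta}_k)\|_n^2\ge\lambda\|\hat{\boldsymbol\beta}_l-\hat{\boldsymbol\beta}_k\|^2/4\qquad(k<l\le K_n). \tag{4.2}$$

For $k\ge q$, the vector $\mathbf v_k$ is supported on $\hat J_k$, so the normal equations give

$$\lambda\|\mathbf v_k\|^2/4\le\|\mathbf X\mathbf v_k\|_n^2=\langle\boldsymbol\varepsilon,\mathbf X\mathbf v_k\rangle_n\le C\delta k^{1/2}\|\mathbf v_k\|.$$

Because $K_n\delta^2\to0$, we conclude that

$$\|\mathbf v_k\|^2\le Ck\delta^2,\qquad R_k=\|\boldsymbol\varepsilon\|_n^2-\|\mathbf X\mathbf v_k\|_n^2\in[\sigma^2/2,\,2\sigma^2]\qquad(q\le k\le K_n). \tag{4.3}$$

Suppose $k<q$. Some $j\in N_n$ is missing from $\hat J_k$, so $\|\hat{\boldsymbol\beta}_q-\hat{\boldsymbol\beta}_k\|\ge|\beta_j|-\|\mathbf v_q\|$. By (4.3), $\|\mathbf v_q\|^2=o(n^{-\gamma})$. Hence (4.2) and (C5) yield

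$$H_k-H_q\ge R_k-R_q-q\pi R_q\ge\{\lambda\kappa/4-o(1)\}n^{-\gamma}>0 .$$

Suppose $k>q$. For any $j$, the vector $\mathbf h=\mathbf e_j-\Pi_{\hat J_q}\mathbf e_j$ satisfies $\|\mathbf h\|_1\le1+M$ and $\mathbf v_q^\top\boldsymbol\Gamma\mathbf h=0$. Also $\|\mathbf v_q\|_1\le Cq\delta\le C$ by (4.3). Therefore (3.4) and (4.1) give

$$|\langle\mathbf r_q,\mathbf X_j\rangle_n|=|\langle\mathbf r_q,\mathbf X\mathbf h\rangle_n|=|\langle\boldsymbol\varepsilon,\mathbf X\mathbf h\rangle_n-\mathbf v_q^\top(\hat{\boldsymbol\Gamma}-\boldsymbol\Gamma)\mathbf h|\le C\delta .$$

Put $\mathbf d=\hat{\boldsymbol\beta}_k-\hat{\boldsymbol\beta}_q$. Only the $k-q$ indices in $\hat J_k\setminus\hat J_q$ contribute to $\langle\mathbf r_q,\mathbf X\mathbf d\rangle_n$, so

$$R_q-R_k=\langle\mathbf r_q,\mathbf X\mathbf d\rangle_n\le C\delta(k-q)^{1/2}\|\mathbf d\|.$$

Together with (4.2), this gives $R_q-R_k\le C(k-q)\delta^2$. Since $w_n\to\infty$,

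$$H_k-H_q=(k-q)\pi R_k-(1+q\pi)(R_q-R_k)\ge(k-q)\delta^2(w_n\sigma^2/2-C)>0.\qquad\square$$

## 5. Discussion

The complete proof of Theorem 3.1 consists of Lemma 2.1, the two displays in Section 3.1 beginning with (3.6), and the Appendix. Since the greedy inequality is applied to the data, there is no need to show that a selected variable is nearly optimal in the population. This removes the uniform comparison of residual correlations in [4], its seven-term expansion, the perturbation bounds for inverse matrices and the separate variance calculation. Conditioning on the errors in the proof of (3.4) replaces the multilevel truncation in Lemmas A.3 and A.4 of [4].

If $K_n\delta$ is below a sufficiently small constant, the entrywise bound (4.1) can replace (3.5), because it gives a remainder $C\delta\|\mathbf v\|_1^2$. The purpose of (3.5) is to allow an arbitrary constant in $K_n=O(\delta^{-1})$, as the theorem requires. The argument in [4] appears to cover only small constants: its display (A.20) needs $c\bar M^2$ to be large, whereas the constant $c$ supplied by its Lemma A.2 is of order $(1+\bar M)^{-2}$. The proof above establishes the full stated range. It does not address the faster rates and dependent observations of [3], or the fixed-design bound in [4].

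An intercept can be fitted by centering the data. With probability tending to $1$, we have $|\bar\varepsilon|\le\delta$ by Chebyshev's inequality, and $\max_j|\bar x_j|\le C\delta$ by the proof of (3.4) with every $\varepsilon_t$ replaced by $1$. Centering then changes $\|\boldsymbol\varepsilon\|_n^2$, $\langle\boldsymbol\varepsilon,\mathbf X_j\rangle_n$ and $\hat\Gamma_{ij}$ by at most $C\delta^2$, so all the proofs still apply. The intercept adds $(\bar\varepsilon-\mathbf v_m^\top\bar{\mathbf x})^2\le C\delta^2$ to the prediction error.

## APPENDIX: PROOF OF (3.4), (3.5) AND (4.1)

By (C3) and convexity, there is a constant $A$ such that, for all large $n$,

$$E\exp\{a(\mathbf u^\top\mathbf x)^2\}\le A\quad\text{whenever }\|\mathbf u\|_1\le1. \tag{A.1}$$

In particular, each moment of $\mathbf u^\top\mathbf x$ is bounded uniformly over such $\mathbf u$.

**Proof of (3.4).** Use $e^t\le1+t+t^2e^{|t|}$, $Ex_j=0$ and $|\theta x_j|\le\theta^2/(2a)+ax_j^2/2$. For some constant $C_1$ and all real $\theta$,

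$$Ee^{\theta x_j}\le1+\theta^2e^{\theta^2/(2a)}E(x_j^2e^{ax_j^2/2})\le e^{C_1\theta^2}.$$

By independence, $E\{\exp(\theta\sum_t\varepsilon_tx_{tj})\mid\boldsymbol\varepsilon\}\le\exp(C_1n\theta^2\|\boldsymbol\varepsilon\|_n^2)$. Markov's inequality, optimized over $\theta$, gives

$$P\{|\langle\boldsymbol\varepsilon,\mathbf X_j\rangle_n|>(8C_1)^{1/2}\delta\|\boldsymbol\varepsilon\|_n\mid\boldsymbol\varepsilon\}\le2p^{-2}.$$

Sum over $j$, and note that $\|\boldsymbol\varepsilon\|_n^2\to E\varepsilon^2$ in probability. □

The other two bounds follow from one union bound. Let $U_s$ be the set of averages of $s$ vectors from $\{\pm\mathbf e_1,\dots,\pm\mathbf e_p\}$, with repetitions allowed.

**Lemma A.1.** *Let $s\ge1$ be an integer and $0<\theta\le a/2$. With probability at least $1-2/p$, all $\mathbf u,\tilde{\mathbf u}\in U_s$ satisfy*

$$|\mathbf u^\top(\hat{\boldsymbol\Gamma}-\boldsymbol\Gamma)\tilde{\mathbf u}|\le\frac\theta2E\{(\mathbf u^\top\mathbf x)^2(\tilde{\mathbf u}^\top\mathbf x)^2\}+C\theta^2+\frac{5s\delta^2}\theta, \tag{A.2}$$

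*where $C$ depends only on $a$ and $A$.*

**Proof.** Let $W=(\mathbf u^\top\mathbf x)(\tilde{\mathbf u}^\top\mathbf x)$. By (A.1) and the Cauchy–Schwarz inequality, $Ee^{a|W|}\le A$. Since $e^t\le1+t+t^2/2+|t|^3e^{|t|}$,

$$Ee^{\pm\theta W}\le\exp(\pm\theta EW+\theta^2EW^2/2+C\theta^3).$$

The left side of (A.2) is the absolute deviation from $EW$ of an average of $n$ independent copies of $W$. By Markov's inequality, (A.2) therefore fails for a given pair with probability at most $2p^{-5s}$. There are at most $(2p)^{2s}\le p^{4s}$ pairs. □

**Proof of (4.1).** Take $s=1$ and $\theta=\delta$ in Lemma A.1. □

For (3.5) we use Maurey's empirical method [6]. It has been applied to sample quadratic forms by Rudelson and Vershynin [7] and Rudelson and Zhou [8], who obtain near-optimal sparsity ranges for bounded regressors by chaining. Averaging a quadratic inequality over random sparse vectors is the idea behind Oliveira's transfer principle [5]. Here we average over two independent sparse vectors, which reproduces the quadratic form exactly, and no chaining is needed.

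**Proof of (3.5).** Work on the event of Lemma A.1 with $s=\lceil\delta^{-2/7}\rceil$ and $\theta=s^{-2}$. By homogeneity, it suffices to consider $\|\mathbf v\|_1=1$. Put $f=\mathbf v^\top\mathbf x$ and $g=\sum_j|v_j|x_j^2$. Then $Ef^6\le C$ and $Eg^2\le\max_jEx_j^4\le C$.

Let $\mathbf u$ be the average of $s$ independent vectors, each equal to $\operatorname{sign}(v_j)\mathbf e_j$ with probability $|v_j|$, and let $\tilde{\mathbf u}$ be an independent copy of $\mathbf u$. Write $E_*$ for expectation over these vectors alone. Both lie in $U_s$, and

$$E_*\mathbf u=\mathbf v,\qquad E_*\{(\mathbf u-\mathbf v)^\top\mathbf x\}^2\le g/s. \tag{A.3}$$

Consequently $E_*\{\mathbf u^\top(\hat{\boldsymbol\Gamma}-\boldsymbol\Gamma)\tilde{\mathbf u}\}=\mathbf v^\top(\hat{\boldsymbol\Gamma}-\boldsymbol\Gamma)\mathbf v$, and

$$E_*\{(\mathbf u^\top\mathbf x)^2(\tilde{\mathbf u}^\top\mathbf x)^2\}\le(f^2+g/s)^2\le2f^4+2g^2/s^2 .$$

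Apply $E_*$ to (A.2) and use $\theta f^4\le(f^2+\theta^2f^6)/2$ to obtain

$$\begin{aligned}
|\mathbf v^\top(\hat{\boldsymbol\Gamma}-\boldsymbol\Gamma)\mathbf v|&\le\theta Ef^4+\theta s^{-2}Eg^2+C\theta^2+5s\delta^2/\theta\\
&\le\tfrac12Ef^2+Cs^{-4}+5s^3\delta^2\\
&\le\tfrac12\|\mathbf v\|_\Gamma^2+C\delta^{8/7}.
\end{aligned}$$

The event does not depend on $\mathbf v$, so (3.5) follows. □
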